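# Non-closed efficient frontiers of compact strictly quasiconcave sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficient frontier of a compact strictly quasiconcave set is known to be connected if it is closed, or if strict quasiconcavity holds in a sequential form. We show what happens without these assumptions. Every nonempty nowhere locally compact Polish space of dimension at most $d$ is homeomorphic to the efficient frontier of a compact strictly quasiconcave subset of $\mathbb R^{2d+2}$, and the number $2d+2$ is optimal. The sets constructed even satisfy the sequential condition at one point, at least, of every pair. It follows that every nonempty finite-dimensional Polish space has the homotopy type of such a frontier.

## 1 Introduction

Much work in multiobjective optimization derives topological properties of the efficient frontier from some form of concavity. Peleg [16] proved contractibility for closed convex sets. Connectedness under strict quasiconcavity assumptions was obtained in [1, 6, 11]. Later results give contractibility for simply shaded sets [2, 3] and arcwise connectedness under other assumptions [9].

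Cambini and Marchi [5] extended the theorems of Benoist [1] and of Hu and Sun [11]. For a set with compact upper sections they obtain two sufficient conditions for connectedness, neither implying the other. The first is sequential strict quasiconcavity on pairs of efficient points. The second is strict quasiconcavity together with closedness of the frontier. The only limit to these results that we know of is an example of Hu and Sun (Example 4.2 in [5]), in which a non-closed frontier has two components. It leaves open whether strict quasiconcavity alone has some weaker topological consequence.

We show that, among nowhere locally compact spaces, it has none. The frontier of any compact set is a finite-dimensional Polish space. We prove that every nonempty such space which is nowhere locally compact is the frontier of a compact strictly quasiconcave set. In our examples the sequential condition can fail for a pair $(a,b)$ only if $a$ is better than $b$ in the last criterion and in no other. Hence the same examples limit both conditions of [5].

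Section 2 contains the definitions and some necessary conditions. In Section 3 the problem is reduced to finding a monotone function with a prescribed set of points of increase. In Section 4 this function is constructed and the optimal number of criteria is determined. Section 5 treats the much simpler case of noncompact upper sections, and Section 6 collects some remarks.

Representation theorems of a similar kind are known for the extreme points of Choquet simplices [10] and for the maximal points of continuous domains [14]. There the ambient structure is built to fit the space, while here the order is the Paretian one on $\mathbb R^n$. Our proof uses nerves and general position as in the Nöbeling–Pontryagin embedding theorem [8]. The use of nowhere local compactness to spread out an embedded space is familiar from the theory of dense embeddings [4].

## 2 Definitions and preliminary results

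Let $V_p=\mathbb R^n_+$, and write $a\le b$ if $b-a\in V_p$. The **efficient frontier** $Max(X,V_p)$ of $X\subset\mathbb R^n$ is the set of its maximal elements. The set $X$ is **$V_p$-compact** if $X\cap(a+V_p)$ is compact for all $a\in\mathbb R^n$.

A space is **Polish** if it is separable and completely metrizable. It is **nowhere locally compact** if no point has a compact neighborhood. Dimension means covering dimension.

**Definition 2.1** A point $c$ **improves** the pair $(a,b)$ if, for all $k$,
$$c_k>\min\{a_k,b_k\}\ \text{ when } a_k\ne b_k,\qquad c_k\ge a_k\ \text{ when } a_k=b_k .$$
An ordered pair $(a,b)\in X^2$ is **sequential** if $a$ is a limit of points of $X$ which improve it. Following [11, 1, 5], the set $X$ is called:

- (SQ) **strictly quasiconcave** if any two distinct points $a,b\in X$ are improved by some $c\in X\setminus\{a,b\}$;
- (SSQ) **sequentially strictly quasiconcave** if all pairs in $X^2$ are sequential;
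- (ESSQ) **extended sequentially strictly quasiconcave** if all pairs in $Max(X,V_p)^2$ are sequential.

The results whose limits we study are the following.

**Theorem 2.1** ([5], Theorems 4.2 and 4.4) *Let $X$ be nonempty and $V_p$-compact. Then $Max(X,V_p)$ is connected in each of these cases:*

*(i) $X$ is ESSQ;*

*(ii) $X$ is SQ and $Max(X,V_p)$ is closed.*

Our examples belong to a class lying between SSQ and SQ.

**Definition 2.2** A pair $(a,b)$ is **exceptional** if $a$ and $b$ are incomparable and $a_k\le b_k$ for all $k<n$. The set $X$ is **almost sequentially strictly quasiconcave** (ASSQ) if all pairs in $X^2$ which are not exceptional are sequential.

**Property 2.1** *Let $X$ be ASSQ. For all $a,b\in X$ at least one of the pairs $(a,b)$, $(b,a)$ is sequential, and $X$ is SQ.*

**Proof** An exceptional pair has $a_n>b_n$, so the two pairs cannot both be exceptional. If $a,b$ are incomparable, an improving point differs from both. If $a\le b$ and $a\ne b$, then $(a,b)$ is sequential, and an improving point close to $a$ differs from both. □

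The next two properties explain the assumptions of our main theorem.

**Property 2.2** *For every $X\subset\mathbb R^n$ the set $Max(X,V_p)$ embeds in $\mathbb R^{n-1}$. If $X$ is closed, then $Max(X,V_p)$ is Polish.*

**Proof** Put $\pi(v)=(v_k-v_n)_{k<n}$. If $v$ is the difference of two efficient points, then $\min_k v_k\le0\le\max_k v_k$. Hence $\|v\|_\infty\le2\|\pi(v)\|_\infty$, and $\pi$ embeds the frontier.

If $X$ is closed, its dominated points form a projection of the $\sigma$-compact set $\{(a,b)\in X^2\mid a\le b,\ a\ne b\}$. The frontier is therefore a $G_\delta$ set. □

**Property 2.3** *Let $X$ be $V_p$-compact and SQ. If an efficient point $a$ has a compact neighborhood in $Max(X,V_p)$, then it has arbitrarily small connected neighborhoods there.*

**Proof** The sets $X_\varepsilon=X\cap(a-(\varepsilon,\dots,\varepsilon)+V_p)$ are compact and SQ, and they decrease to $\{a\}$ as $\varepsilon\downarrow0$. The set $Max(X_\varepsilon,V_p)=X_\varepsilon\cap Max(X,V_p)$ is a neighborhood of $a$ in the frontier. For small $\varepsilon$ it is a closed subset of the given compact neighborhood, so Theorem 2.1(ii) applies. □

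Thus neither a pair of points nor the Cantor set is the frontier of a compact SQ set.

## 3 A reduction to monotone functions

Let $n\ge2$ and put
$$\Delta=\Big\{w\in\mathbb R^{n-1}_+\ \Big|\ \sum_i w_i=1\Big\},\qquad C=\Delta\times\mathbb R .$$
For $(w,t)\in C$ we call $w$ its projection and $t$ its height. We write $e$ for the upward vertical unit vector and $|\cdot|$ for the Euclidean norm.

**Definition 3.1** A **profile** is a continuous function $H:C\to[0,\infty)$ which is nondecreasing in $t$, vanishes for $t\le0$, tends to $+\infty$ uniformly in $w$ as $t\to+\infty$, and satisfies
$$|H(w,t)-H(w',t)|\le\tfrac14|w-w'| .$$
We put
$$E(H)=\{(w,t)\in C\mid H(w,t+s)>H(w,t)\ \text{ for all } s>0\}.$$
The space $E^*(H)$ is $E(H)$ with a point $\infty$ added. Its basic neighborhoods consist of $\infty$ and all points of $E(H)$ above a given height.

**Theorem 3.1** *For every profile $H$ there is a compact ASSQ set $X\subset\mathbb R^n_+$ such that $Max(X,V_p)$ is homeomorphic to $E^*(H)$.*

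**Proof** On $\mathbb R^{n-1}_+\times[0,1)$ define $g(0,u)=0$ and
$$g(x,u)=\|x\|_1\exp H\Big(\frac{x}{\|x\|_1},\frac{u}{1-u}\Big)\qquad(x\ne0).$$
This function is continuous and nondecreasing in $u$. Let $0\ne x\le x'$ with $s=\|x\|_1<s'=\|x'\|_1$. Then
$$|x'/s'-x/s|\le2(1-s/s')\le2\log(s'/s),$$
so $\log g(x',u)-\log g(x,u)\ge\frac12\log(s'/s)>0$. Hence $g$ is strictly increasing in each component of $x$.

Let $X=\{g\le1\}\cup\{(0,1)\}$. On $X$ we have $\|x\|_1\le1$, and $x\to0$ as $u\to1$, so $X$ is compact. Moreover, $0\le a\le b\in X$ implies $a\in X$.

Let $(a,b)\in X^2$ be not exceptional. If $a,b$ are comparable, the points $a+\varepsilon(b-a)$, $0<\varepsilon<1$, show that the pair is sequential. Otherwise $a_k>b_k$ for some $k<n$. Decrease $a_k$ by $\varepsilon\in(0,a_k-b_k)$. At the resulting point $g<1$, so we can increase all $n$ components by some $\varepsilon'\in(0,\varepsilon)$ and stay in $X$. This gives improving points which tend to $a$. Thus $X$ is ASSQ.

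The point $(0,1)$ is efficient, and points with $g<1$ are not. A point with $g(x,u)=1$ can be dominated only by a point with the same $x$. Hence the homeomorphism
$$(w,t)\mapsto\big(\exp(-H(w,t))\,w,\ t/(1+t)\big)$$
of $\Delta\times[0,\infty)$ onto $\{g=1\}$ carries $E(H)$ onto $Max(X,V_p)\setminus\{(0,1)\}$. It remains to send $\infty$ to $(0,1)$. □

**Example 3.1** Let $n=2$, so that $\Delta$ is a point. For $t\ge0$ let $H(t)=\lfloor t\rfloor+\kappa(t-\lfloor t\rfloor)$, where $\kappa$ is the Cantor function. Then $E^*(H)$ is a Cantor set with the left endpoints of its gaps removed, so it is zero-dimensional, Polish and nowhere locally compact. By the Alexandrov–Urysohn theorem [12], every nonempty space with these three properties is homeomorphic to the irrationals. □

## 4 Efficient frontiers of compact sets

In Subsections 4.1 and 4.2 we fix $d\ge1$ and $n=2d+2$, so that $\dim\Delta=2d$ and $\dim C=2d+1$. We also fix a nonempty nowhere locally compact Polish space $S$ of dimension at most $d$, with a complete metric. Note that $S$ has no isolated points.

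We shall embed $S$ in $C$ as a set $E(H)$. The image must contain the limits of its vertically decreasing sequences. Arbitrarily close above each of its points, it must also contain a compact set across which a function, Lipschitz in $w$, increases. Both properties are obtained by successive approximations.

Two standard facts on $S$ will be used [7, 8].

- Every locally finite open cover has an open shrinking of order at most $d+1$, that is, with no point in more than $d+1$ sets.
- Every open cover has a countable open refinement which is star-finite, that is, each member meets only finitely many others.

### 4.1 Basic definitions

Interiors $A^\circ$ and boundaries $\partial A$ are taken relative to $\Delta$ or $C$. A **base** is a simplex $W=\{w\in\Delta\mid w\ge c\}$, where $c\ge0$ and $\sum c_i<1$. Its boundary consists of the facets $w_i=c_i$ with $c_i>0$. The set $W^\circ$ is convex, and it is the increasing union of the interiors of a sequence of bases contained in $W^\circ$. Every $w\in\Delta$ is interior to the arbitrarily small bases $(1-s)w+s\Delta$.

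**Definition 4.1** A **box** is a set $B=W\times[a,b]$, with $W$ a base and $a<b$. It is **weighted** if it carries a Lipschitz function $\lambda_B:\Delta\to[0,1]$ whose closed support lies in $W^\circ$.

A **$\gamma$-division** of a weighted box $B$ is a finite family of weighted boxes in $B^\circ$, with disjoint height intervals, such that:

(i) the weights are at most $\lambda_B/2$ and add up to $\lambda_B$;

(ii) each partial sum of the weights, taken from the bottom upward, has the form $\theta\lambda_B+\mu$, with $\theta\in[0,1]$ constant and $\operatorname{Lip}\mu\le\gamma$.

**Lemma 4.1** *For every $\gamma>0$, a weighted box $B$ has a $\gamma$-division into arbitrarily small boxes $B'$. These can be enclosed in the interiors of pairwise disjoint boxes $\tilde B'\subset B^\circ$ whose bases differ from $\Delta$.*

**Proof** Cover the support of $\lambda_B$ by the interiors of small bases $W_1,\dots,W_q$, each interior to a base $\tilde W_i\ne\Delta$ contained in $W^\circ$. Write $\lambda_B=\sum\lambda_i$, with $\lambda_i\ge0$ Lipschitz and supported in $W_i^\circ$.

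Take an integer $r\ge2$ with $r\gamma\ge\sum\operatorname{Lip}\lambda_i$, and $rq$ disjoint short compact intervals in $(a,b)$. Going upward, give them the bases $W_1,\dots,W_q$ cyclically, with weights $\lambda_1/r,\dots,\lambda_q/r$. Each partial sum has the form $\frac jr\lambda_B+\frac1r\sum_{i\le l}\lambda_i$, as required. The bases $\tilde W_i$ and slightly longer intervals give the boxes $\tilde B'$. □

**Lemma 4.2** *Let $R$ be a weighted box and $\mathcal D_0=\{R\}$. Let $\mathcal D_{k+1}$ consist of a $\gamma_k$-division of each member of $\mathcal D_k$, where $\gamma=\sum\gamma_k<\infty$. Put $D_R=\bigcap_k\bigcup\mathcal D_k$. Then there is a continuous function $H_R:C\to[0,1]$, nondecreasing in $t$, such that:*

*(i) $H_R(w,t)=0$ at heights below $R$, and $H_R(w,t)=\lambda_R(w)$ at heights above $R$;*

*(ii) $H_R$ is Lipschitz in $w$ with constant $\operatorname{Lip}\lambda_R+\gamma$;*

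*(iii) $H_R$ is constant on every compact vertical segment which misses $D_R$.*

**Proof** Let $H_k(w,t)=\sum_{B\in\mathcal D_k}\lambda_B(w)\chi_B(t)$. Here $\chi_B$ increases affinely from $0$ to $1$ on the height interval of $B$ and is constant on either side. These intervals are disjoint and the weights are at most $2^{-k}$, so $|H_{k+1}-H_k|\le2^{-k}$. The uniform limit $H_R$ is continuous, nondecreasing in $t$, and satisfies (i).

A partial sum of the weights of $\mathcal D_{k+1}$ is a convex combination of two consecutive partial sums for $\mathcal D_k$, plus a $\gamma_k$-Lipschitz function. By induction all partial sums have Lipschitz constant at most $\operatorname{Lip}\lambda_R+\gamma$. Each $H_k(\cdot,t)$ is a convex combination of partial sums, which gives (ii).

A compact vertical segment which misses $D_R$ misses $\bigcup\mathcal D_k$ for all large $k$, and then $H_k$ is constant on it. This proves (iii). □

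For $U\subset C$ put
$$U^\downarrow=\{y\in C\mid y+[0,s]e\ \text{ meets } U\text{ for every } s>0\},$$
so that $U\subset U^\downarrow\subset cl(U)$. A map $\varphi:S\to C$ is **$\varepsilon$-fine** at a point or a set if the latter has a neighborhood whose preimage has diameter at most $\varepsilon$. A **gauge** on an open set $\Omega\subset C$ is a continuous metric $\delta$ on $\Omega$ with $\delta(y,y')\ge|y-y'|$. For maps into $\Omega$ we write $\delta(\varphi,\psi)=\sup_p\delta(\varphi(p),\psi(p))$.

**Definition 4.2** Let $\Omega,U\subset C$ be open, let $\varphi:S\to\Omega$ be continuous, and let $\mathcal B$ be a family of disjoint weighted boxes which is locally finite in $\Omega$. Let $A$ be the closure of $\varphi(S)$ in $\Omega$. We call $F=A\cup\bigcup\mathcal B$ the **body**. The quadruple $(\Omega,U,\varphi,\mathcal B)$ is a **configuration** if:

(C1) $F\subset U$ and $U^\downarrow\subset\Omega$;

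(C2) $\varphi(S)$ meets $B^\circ$ for every $B\in\mathcal B$;

(C3) $A$ lies in a countable union of simplices of dimension at most $d$, on each of which the projection to $\Delta$ is injective.

It is a **weak configuration** if (C1) and (C2) hold and $\varphi(S)$ has no interior points. In both cases the body is closed in $\Omega$.

### 4.2 Two approximation steps

The first step places a new box closely above every point. This is where nowhere local compactness is essential.

**Lemma 4.3** *Let $(\Omega,U,\varphi,\mathcal B)$ be a configuration, and let $\delta$ be a gauge on $\Omega$ for which all its boxes have diameter less than $\eta$. Then there is a weak configuration $(\Omega_*,U_*,\varphi_*,\mathcal B\cup\mathcal T)$, with $\Omega_*\subset\Omega$, such that:*

*(i) $\delta(\varphi,\varphi_*)\le3\eta$, and the boxes of $\mathcal T$ have $\delta$-diameter less than $\eta$;*

*(ii) for every $(w,t)\in U_*$ there is $R\in\mathcal T$ with $\lambda_R(w)>0$ whose height interval lies in $(t,t+\eta)$.*

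**Proof** *Step 1: columns.* A *column* is a set $W^\circ\times(a,b)$, with $W$ a base, whose closure lies in $U$ and has $\delta$-diameter less than $\eta$, and whose *lid* $W\times\{b\}$ misses the body $F$.

By (C3), $A$ meets each vertical line in a countable set. So if $y\in F$ lies in no box, there are points outside $F$ arbitrarily close above $y$. If $y$ lies in a box, there are such points on the vertical line through $y$, arbitrarily close above that box. Thus $y$ belongs to a column contained in any prescribed neighborhood of $y$, or of its box, respectively.

Exhaust $\Omega$ by compact sets $C_i\subset C_{i+1}^\circ$, each containing every box that it meets, with $C_i=\emptyset$ for $i\le0$. Cover $F\cap(C_i\setminus C_{i-1}^\circ)$ by finitely many columns whose closures miss $C_{i-2}$. We obtain columns $G_j=W_j^\circ\times(a_j,b_j)$ which cover $F$ and are locally finite in $\Omega$. Raising the lids slightly, we make the $b_j$ distinct. The union $T$ of the lids is closed in $\Omega$. Put $\Omega_*=\Omega\setminus T$.

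Choose $s_j\in(0,b_j-a_j)$ so small that the slabs $\Theta_j=W_j\times[b_j-s_j,b_j+s_j]$ are disjoint, lie in $U\setminus F$, and are locally finite in $\Omega$. Put $\Theta_j^-=W_j^\circ\times(b_j-s_j,b_j)$.

For $y=(w,t)\in F$, let $j(y)$ minimize $b_j$ subject to $w\in W_j^\circ$ and $b_j>t$. Since $y$ lies in a column, and only finitely many lids meet its closure, $j(y)$ exists and $b_{j(y)}<t+\eta$. Let $J=\{j(y)\mid y\in F\}$. Then $F$ lies in the open set
$$Y=\Big(U\cap\bigcup_{j\in J}W_j^\circ\times(b_j-\eta,b_j)\Big)\setminus T .$$

*Step 2: access to the lids.* Give the boxes $B\in\mathcal B$ convex open neighborhoods $B^+\subset Y$ of $\delta$-diameter less than $\eta$, relatively compact and locally finite in $\Omega$.

For $j\in J$ choose $y=(w,t)\in F$ with $j(y)=j$, and a column $G_i$ containing $y$. For a small base $W$ around $w$ and a small $s>0$, the set $N=W^\circ\times(t-s,b_j)$ lies in $G_i$, meets no lid of height at most $t$, and satisfies $N\setminus T\subset Y$.

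Only finitely many lids meet $N$, and they have distinct heights. By the minimality of $b_j$, none of them contains a whole horizontal section of $N$. Hence $N\setminus T$ is connected.

Let $N_j$ be the union of $N\setminus T$, of $\Theta_j^-$, and of $B^+$ if $y$ lies in a box $B$. This is a connected open subset of $Y$ of $\delta$-diameter less than $3\eta$. It meets $\varphi(S)$, either because $y\in A$ or by (C2). The columns and the sets $B^+$ form a locally finite family in which each member meets only finitely many others. Therefore the $N_j$ are locally finite in $\Omega$.

*Step 3: the new boxes and the new map.* For $j\in J$ choose weighted boxes $R_{j,1},R_{j,2},\dots$ in $\Theta_j^-$, whose height intervals are disjoint and increase to $b_j$. Choose them so that each $w\in W_j^\circ$ satisfies $\lambda_{R_{j,l}}(w)>0$ for all large $l$. These boxes form $\mathcal T$. The family $\mathcal B\cup\mathcal T$ is disjoint and locally finite in $\Omega_*$.

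For each $B\in\mathcal B$ fix $q_B\in\varphi^{-1}(B^\circ)$. Choose distinct points $p_j\in\varphi^{-1}(N_j)$, different from all $q_B$. All these points together form a closed discrete subset of $S$. Let $Q_j\subset N_j$ be a compact convex neighborhood of $\varphi(p_j)$. Choose disjoint open sets $S_j$, with $p_j\in S_j\subset\varphi^{-1}(Q_j)$, which contain no $q_B$. They are locally finite in $S$.

As $S$ is nowhere locally compact, $S_j$ contains an infinite set which is closed and discrete in $S$. By Tietze's theorem there is a continuous $\beta_j:S\to[0,\infty)$ which vanishes outside $S_j$ and takes all positive integer values.

Choose a piecewise affine path $\pi_j:[1,\infty)\to N_j$ with $\pi_j(1)=\varphi(p_j)$ such that, for every $l\ge1$, $\pi_j(l+1)\in R_{j,l}^\circ$ and $\pi_j$ is affine on $[l+1,l+2]$. Put $\varphi_*=\varphi$ outside $\bigcup S_j$, and on $S_j$ put
$$\varphi_*(p)=\begin{cases}(1-\beta_j(p))\varphi(p)+\beta_j(p)\varphi(p_j)&\text{if }\beta_j(p)\le1,\\ \pi_j(\beta_j(p))&\text{if }\beta_j(p)\ge1.\end{cases}$$
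This map is continuous, and (i) and (C2) hold. Its image lies in countably many simplices of dimension at most $d+1<2d+1$, so it has no interior points.

*Step 4: the set $U_*$.* Let $M_j=Q_j\cup\pi_j([1,\infty))\cup\bigcup_lR_{j,l}\subset N_j$. This set consists of a compact set missing $T$ and of a sequence of compact subsets of $\Theta_j^-$ which accumulate only on the $j$-th lid. Hence $F\cup\bigcup M_j$ is closed in $\Omega_*$. It lies in $Y$ and contains the new body.

Each slab misses $F$ and meets only finitely many $M_i$. So for every lid there is $s_j'\in(0,s_j)$ such that the collar $W_j\times[b_j,b_j+s_j']$ misses $F\cup\bigcup M_i$. Let $U_*$ be $Y$ minus these collars. It is open and contains the new body, and $U_*^\downarrow\subset U^\downarrow\setminus T\subset\Omega_*$. Thus (C1) holds. Finally, (ii) follows from $U_*\subset Y$ and the choice of the boxes $R_{j,l}$. □

The second step divides the boxes and brings the map close to an embedding.

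**Lemma 4.4** *Let $(\Omega,U,\varphi,\mathcal B)$ be a weak configuration, and let $\delta$ be a gauge on $\Omega$ for which all its boxes have diameter less than $\eta$. Let $\varepsilon>0$ and $\gamma_B>0$, $B\in\mathcal B$, be given. Then there is a configuration $(\Omega',U',\varphi',\mathcal B')$, with $\Omega'\subset\Omega$ and $U'\subset U$, such that:*

*(i) $\delta(\varphi,\varphi')\le2\eta$;*

*(ii) $\mathcal B'$ consists of a $\gamma_B$-division of each $B\in\mathcal B$ into boxes of $\delta$-diameter less than $\varepsilon$;*

*(iii) $\varphi'$ is $\varepsilon$-fine at every point of $\Omega'$ and at every box of $\mathcal B'$.*

**Proof** *Step 1: changes inside the boxes.* Choose $\mathcal B'$ satisfying (ii), and the boxes $\tilde B'$, by Lemma 4.1. Consider one of them, $\tilde B'=\tilde W\times[a,b]$.

If all facets of $\tilde W$ belong to $\partial\tilde W$, central projection from an interior point outside $\varphi(S)$ retracts the punctured box onto $\partial\tilde B'$. Otherwise, since $\tilde W\ne\Delta$, the set $\partial\tilde W$ consists of some but not all facets of a simplex, so it is contractible. Then
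$$\partial\tilde B'=(\tilde W\times\{a,b\})\cup(\partial\tilde W\times[a,b])$$
is a compact contractible polyhedron, and hence a retract of $\tilde B'$.

Extend these retractions by the identity and compose them with $\varphi$. The resulting continuous map $\psi_0$ misses every $(\tilde B')^\circ$ and still meets every $B^\circ$.

For $B\in\mathcal B$ choose a nonempty open set $S_B\subset\psi_0^{-1}(B^\circ)$ of diameter at most $\varepsilon$. For the finitely many $B'\subset B$ choose points $y_{B'}\in(B')^\circ$ and continuous functions $\theta_{B'}:S\to[0,1]$ with disjoint supports in $S_B$, each equal to $1$ at some point $p_{B'}$. Put
$$\psi=\psi_0+\sum_{B'\in\mathcal B'}\theta_{B'}\,(y_{B'}-\psi_0).$$
The sum is locally finite. For each $p$, the points $\varphi(p)$ and $\psi(p)$ coincide or lie in the same box of $\mathcal B$. Hence $\delta(\varphi,\psi)\le\eta$, and $\psi(S)$ lies in the body $F$. Moreover,
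$$\psi(p_{B'})=y_{B'},\qquad\psi^{-1}\big((\tilde B')^\circ\big)\subset S_B\quad\text{for }B'\subset B.\tag{4.1}$$

*Step 2: a polyhedron near the image.* Choose open sets $\hat B'\supset B'$ with closures in $(\tilde B')^\circ$. Take a locally finite cover $\mathcal O$ of $\Omega$ by convex open sets, relatively compact in $\Omega$ and of $\delta$-diameter less than $\eta$, such that:

- a member meeting $F$ lies in $U$;
- a member meeting $\hat B'$ lies in $(\tilde B')^\circ$;
- a member containing $y_{B'}$ lies in $(B')^\circ$.

Let $\{G_\alpha\}$ be a countable locally finite cover of $\Omega$ by nonempty open sets, such that the members containing any given point lie in a single member of $\mathcal O$. Shrink $\{\psi^{-1}(G_\alpha)\}$ to an open cover $\{N_\alpha\}$ of $S$ of order at most $d+1$.

Choose points $v_\alpha\in G_\alpha$ in *general position*. By this we mean that any $2d+2$ or fewer are affinely independent, and that the projections to $\Delta$ of any $2d+1$ or fewer are affinely independent.

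For $p\in S$, the simplex $\sigma(p)=conv\{v_\alpha\mid p\in N_\alpha\}$ lies, together with $\psi(p)$, in some $O(p)\in\mathcal O$, and $O(p)\subset U$. These simplices and their faces form a simplicial complex. It is locally finite in $\Omega$, because each member of $\mathcal O$ contains only finitely many $v_\alpha$. Its union $K\subset U$ is therefore closed in $\Omega$.

For the simplices $\sigma$ of this complex choose $h_\sigma>0$ so small that the prisms $\sigma+[-h_\sigma,h_\sigma]e$ lie in $\Omega$ and are locally finite there, and that disjoint simplices have disjoint prisms. Two simplices which meet have at most $2d+1$ vertices in all, so the projection is injective on their union. Consequently, for $y\in\sigma$, $y'\in\sigma'$, $|s|\le h_\sigma$ and $|s'|\le h_{\sigma'}$,
$$y+se=y'+s'e\ \Longrightarrow\ y=y',\ s=s'.\tag{4.2}$$
Put
$$K_0=K\setminus\bigcup\hat B',\qquad K^+=\bigcup_\sigma\big((\sigma\cap K_0)+[0,h_\sigma]e\big).$$
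Both sets are closed in $\Omega$. Decreasing the $h_\sigma$, we may assume that $K^+$ misses all boxes of $\mathcal B'$. By (4.2) we have $K^+\cap K=K_0$, and $K^+$ misses every set $\sigma-(0,h_\sigma]e$. Define
$$\Omega'=\Omega\setminus K_0,\qquad U'=U\setminus K^+ .$$
Then $(U')^\downarrow\subset\Omega'$.

*Step 3: a finer polyhedron below the first one.* Take a countable star-finite open cover $\{N_i'\}_{i\ge1}$ of $S$, of order at most $d+1$, by nonempty sets of diameter at most $\varepsilon$, with $N_i'\subset N_{\alpha(i)}$. Put $I(p)=\{i\mid p\in N_i'\}$. Each index belongs to only finitely many distinct sets $I=I(p)$. The points $v_{\alpha(i)}$, $i\in I$, span a face $\sigma_I$ of $\sigma(p)$.

Choose $s_i>0$ with $s_i\le h_{\sigma_I}$ whenever $i\in I$. Then $conv\{v_{\alpha(i)}-s_ie\mid i\in I\}$ is a compact subset of $\Omega\setminus K^+$. Take the $s_i$ small, and then take points $u_i$ in general position sufficiently close to $v_{\alpha(i)}-s_ie$. Each $u_i$ is subject to finitely many conditions, so we can arrange that:

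- every simplex $\tau_I=conv\{u_i\mid i\in I\}$ misses $K^+$;
- $|u_i-v_{\alpha(i)}|<1/i$;
- $u_i$ lies in every member of $\mathcal O$ which contains $v_{\alpha(i)}$.

With a partition of unity $\{\omega_i\}$ subordinate to $\{N_i'\}$, put $\varphi'=\sum\omega_iu_i$. Then $\varphi'(p)\in\tau_{I(p)}\subset O(p)$, which gives (i). By (4.1) and the choice of $\mathcal O$, we have $\varphi'(p_{B'})\in(B')^\circ$ and $(\varphi')^{-1}(\hat B')\subset S_B$. This gives (C2), and also fineness at the boxes and at the points of $K\setminus K_0$.

For every $r>0$, all but finitely many $\tau_I$ lie within distance $r$ of $K$. Hence the $\tau_I$ are locally finite in $\Omega\setminus K$. The closure of $\varphi'(S)$ in $\Omega'$ is therefore contained in $(K\setminus K_0)\cup\bigcup\tau_I\subset U'$, and (C1) and (C3) follow.

Finally, a point $y\in\Omega\setminus K$ has a neighborhood which meets only those $\tau_I$ that contain $y$. If there are none, its preimage is empty. Otherwise they have a common vertex $u_i$, by general position, and the preimage lies in $N_i'$. This completes the proof of (iii). □

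### 4.3 The realization theorem

**Theorem 4.1** *Let $d\ge0$.*

*(i) Every nonempty nowhere locally compact Polish space $P$ of dimension at most $d$ is homeomorphic to $Max(X,V_p)$ for some compact set $X\subset\mathbb R^{2d+2}$ which is ASSQ, and hence strictly quasiconcave.*

*(ii) Some such space is not homeomorphic to the efficient frontier of any subset of $\mathbb R^n$ with $n<2d+2$.*

**Proof** (i) For $d=0$ use Example 3.1 and Theorem 3.1. Let $d\ge1$. Fix $p_\infty\in P$ and give $S=P\setminus\{p_\infty\}$ a complete metric. This space is as required in the preceding subsections.

*The initial configuration.* Using a metric of $P$, put $f(p)=21+1/\operatorname{dist}(p,p_\infty)$ for $p\in S$. Since $p_\infty$ is not isolated, $f$ takes values $t_1,t_2,\dots$ with $t_{i+1}\ge t_i+1$. Let $\zeta:\mathbb R\to\Delta$ be periodic, piecewise affine, and constant on no interval. Put
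$$\Omega_0=U_0=C,\qquad\varphi_0(p)=\big(\zeta(f(p)),f(p)\big).$$
Let $\mathcal B_0$ consist of the boxes $R_i=\Delta\times[t_i-\frac14,t_i+\frac14]$, with weight $1$. This is a configuration. Let $\delta_0$ be the Euclidean metric and put $\eta_k=2^{1-k}$. The boxes $R_i$ have diameter $3/2<\eta_0$.

*The induction.* Suppose that $(\Omega_k,U_k,\varphi_k,\mathcal B_k)$ is a configuration whose boxes have diameter less than $\eta_k$ for a gauge $\delta_k$. Apply Lemma 4.3 with $\eta=\eta_k$, and call the new family $\mathcal T_k$. Then apply Lemma 4.4 with $\varepsilon=\eta_{k+1}$. Take $\gamma_B=2^{-i-k-4}$ if $B$ is $R_i$ or arises from it by divisions, and $\gamma_B=2^{-k}$ otherwise. We obtain a configuration $(\Omega_{k+1},U_{k+1},\varphi_{k+1},\mathcal B_{k+1})$ with
$$\delta_k(\varphi_k,\varphi_{k+1})\le5\eta_k .$$

Call an open set $G\subset\Omega_{k+1}$ *good* if $\operatorname{diam}\varphi_{k+1}^{-1}(G)\le\eta_{k+1}$ and if, whenever $G$ meets the body, its closure is a compact subset of $U_{k+1}$. Every point of $\Omega_{k+1}$ and every box of $\mathcal B_{k+1}$ has a good neighborhood. Give the boxes disjoint, locally finite good neighborhoods. Complete these to a locally finite cover of $\Omega_{k+1}$ by good sets which miss all boxes.

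Let $\{\omega_\alpha\}$ be a subordinate partition of unity and $g_\alpha=\omega_\alpha/\max_\beta\omega_\beta$. Define the gauge
$$\delta_{k+1}(y,y')=\delta_k(y,y')+30\sup_\alpha|g_\alpha(y)-g_\alpha(y')| .$$
The $g_\alpha$ are constant on each box, so the boxes have $\delta_{k+1}$-diameter less than $\eta_{k+1}$ and the induction continues. At each point some $g_\alpha$ equals $1$. Hence every closed $\delta_{k+1}$-ball of radius $21$ lies in a good set.

*The limit map.* The gauges increase and $\sum5\eta_k=20$. Therefore $\varphi_k$ converges uniformly to a continuous map $\varphi:S\to C$, and $\delta_k(\varphi_j,\varphi_k)\le20$ for $j\ge k$.

For $k\ge1$ and $p\in S$, the points $\varphi_j(p)$ with $j\ge k$ lie in one good set of stage $k$ which meets the body. Thus $\varphi(p)\in U_k$ and $\delta_k(\varphi,\varphi_k)\le20$. The $\varphi$-preimage of a $\delta_k$-ball of radius $1$ then lies in the $\varphi_k$-preimage of a good set. So $\varphi$ is $\eta_k$-fine at every point of $\Omega_k$.

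Put $Z=\varphi(S)$. Since $Z\subset\bigcap\Omega_k$, fineness shows that $\varphi$ is a homeomorphism onto $Z$. Moreover, if $\varphi(p_l)\to y\in\bigcap\Omega_k$, then $(p_l)$ is a Cauchy sequence. By completeness,
$$cl(Z)\cap\bigcap_k\Omega_k=Z.\tag{4.3}$$
As $Z^\downarrow\subset U_k^\downarrow\subset\Omega_k$ for all $k$, we get $Z^\downarrow=Z$.

For $R\in\mathcal B_0\cup\bigcup_k\mathcal T_k$, the successive divisions define $D_R$ and $H_R$ as in Lemma 4.2. For all large $k$, a point of $D_R$ lies in a box of $\mathcal B_k$. It therefore belongs to $\Omega_k$ and, by (C2), lies within distance $\eta_k$ of $\varphi_k(S)$. By (4.3), $D_R\subset Z$.

*The profile.* Put
$$H=\sum_{i\ge1}H_{R_i}+\sum_{k\ge0}\ \sum_{R\in\mathcal T_k}c_RH_R .$$
The first sum is locally finite and tends uniformly to $+\infty$ with $t$. Its Lipschitz constant in $w$ is at most $\sum_i2^{-i-3}=1/8$. Choose the $c_R>0$ so small that the second sum, which is countable, converges uniformly and has Lipschitz constant at most $1/8$ in $w$.

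The height of $\varphi(p)$ differs from $f(p)$ by at most $20$, so $Z\subset\{t>1\}$. By Lemma 4.2(i) and (iii), $H$ vanishes for $t\le0$. Hence $H$ is a profile.

If $y\in E(H)$, each segment $y+[0,s]e$ with $s>0$ meets some $D_R$, by Lemma 4.2(iii). So $y\in Z^\downarrow=Z$.

Conversely, let $(w,t)\in Z$ and $k\ge0$. The point lies in $U_{k+1}$, which is contained in the set $U_*$ of step $k$. Lemma 4.3(ii) then gives $R\in\mathcal T_k$ with
$$H_R(w,t)=0<\lambda_R(w)=H_R(w,t+\eta_k).$$
As $k$ is arbitrary, $(w,t)\in E(H)$. We have shown that $E(H)=Z$.

The height of $\varphi(p)$ tends to $+\infty$ exactly when $p\to p_\infty$. Hence $\varphi$ extends to a homeomorphism of $P$ onto $E^*(H)$, and Theorem 3.1 gives the required set $X$.

(ii) By the van Kampen–Flores theorem [15], the $d$-skeleton of a $(2d+2)$-simplex does not embed in $\mathbb R^{2d}$. Its product with the irrationals is a $d$-dimensional nowhere locally compact Polish space. By Property 2.2 this product is not a frontier in $\mathbb R^n$ for $n\le2d+1$. □

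Together with Property 2.2, this gives a characterization.

**Corollary 4.1** *For a nonempty nowhere locally compact space $P$ the following are equivalent:*

*(i) $P$ is Polish and finite-dimensional;*

*(ii) $P$ is homeomorphic to the efficient frontier of a compact subset of some $\mathbb R^n$;*

*(iii) $P$ is homeomorphic to the efficient frontier of a compact ASSQ subset of some $\mathbb R^n$.*

Property 2.3 shows that the assumption on $P$ cannot be omitted. Up to homotopy, however, it is not needed.

**Corollary 4.2** *Every nonempty Polish space $P$ of dimension at most $d$ is homeomorphic to a deformation retract of the efficient frontier of a compact ASSQ subset of $\mathbb R^{2d+4}$.*

**Proof** The set $L=\{(sr,s)\mid 0\le s\le1,\ r\in(0,1)\setminus\mathbb Q\}$ is a one-dimensional, nowhere locally compact $G_\delta$ subset of the plane, star-shaped about the origin. Apply Theorem 4.1 to $P\times L$. □

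Even when the frontier is connected, it may be impossible to move along it.

**Example 4.1** Let $h:\mathbb R\to\mathbb R$ be a derivative with a dense set of discontinuities. Since $h$ is of Baire class one and has the intermediate value property, its graph is a connected $G_\delta$ set [13], of dimension one. The graph contains no arc, since $h$ is continuous on no interval.

Over a discontinuity, the closure of the graph contains a vertical segment ending on the graph, so the graph is not locally compact there. Such points are dense in the graph, which is therefore nowhere locally compact. By Theorem 4.1, some compact ASSQ subset of $\mathbb R^4$ has an infinite connected frontier in which every path is constant. □

## 5 Efficient frontiers of sets which are not $V_p$-compact

If $X$ is only required to be closed, the restriction in Property 2.3 disappears as well.

**Theorem 5.1** *Let $n\ge3$. Every nonempty $G_\delta$ subset of $\mathbb R^{n-2}$ is isometric to the efficient frontier of a closed strictly quasiconcave subset of $\mathbb R^n$.*

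**Proof** Write $s(x)=\sum x_k$ for $x\in\mathbb R^{n-1}$. Regard the given set as a subset $M$ of the hyperplane $\Pi=\{s=0\}$, and write $\Pi\setminus M=\bigcup_{j\ge1}F_j$ with $F_j$ closed. The set
$$X=(\Pi\times\{0\})\ \cup\ \bigcup_{j\ge1}\big(F_j\times[j,\infty)\big)\ \cup\ \{(x,u)\mid s(x)<0,\ u\ge-1/s(x)\}$$
is closed. Every point of $X$ outside $M\times\{0\}$ is dominated by a point with the same $x$. The points of $M\times\{0\}$ are efficient, because $s\le0$ on $X$.

Let $(x,u)$ and $(x',u')$ be distinct points of $X$, and let $z$ be the componentwise minimum of $x$ and $x'$. If $s(z)<0$, the pair is improved by $(z+(\varepsilon,\dots,\varepsilon),r)\in X$, for small $\varepsilon>0$ and large $r$. Otherwise $x=x'\in F_j$ for some $j$, and the pair is improved by $(x,r)$ for large $r$. □

**Example 5.1** Take $n=3$ and $M=\{(1,-1),(-1,1)\}$. Then $X$ is closed and SQ, and its frontier consists of two points. No point of $Max(X,V_p)-V_p$ improves this pair, so that set is not SQ. Hence Property 5.1 of [5] needs an additional assumption. So does Corollary 6.1 of [5], as the identity map on $X$ shows. Theorem 5.1 of [5], which assumes directly that $Max(X,V_p)-V_p$ is SQ, is not affected by this example. □

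## 6 Concluding remarks

Both parts of Theorem 2.1 stop just short of the class constructed here. In part (i), it is not enough to require the improving sequence at one point of each pair, even for all pairs of $X$. In part (ii), closedness of the frontier cannot be dropped, even for compact $X$. After either change, every nonempty finite-dimensional Polish space occurs up to homotopy, and every nowhere locally compact one occurs up to homeomorphism.

Our results concern sets in the image space. They do not apply to images of compact convex sets under continuous, componentwise semistrictly quasiconcave maps, whose frontiers are connected by [1]. We also have not characterized, up to homeomorphism, those frontiers of compact SQ sets which have points of local compactness. For these, Property 2.3 gives only a necessary condition.
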